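# The Price of Pooling: Sharp Sample Complexity of Prompt-Attention Score Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

SMoPE (Le et al., 2025b) scores its prompt experts with one query averaged over all $N$ tokens. Its main theorem gives the rate $\widetilde{\mathcal O}_P(n^{-1/2})$ in Voronoi loss, and hence sample complexity $\tau^{-4}$, the same as without aggregation. That theorem leaves the dependence on $N$ unspecified and excludes the constant experts that prefix tuning actually uses. We prove log-free rates that are explicit in $N$, with matching lower bounds. For independent tokens, the local minimax sample complexity of a generic prefix is $\Theta(N^{2}\tau^{-2})$ without aggregation and $\Theta(N^{2+r}\tau^{-2})$ with it. The exponent is $r=2$ for two or more affinely independent keys, and for scalar outputs we compute it at every prompt length. We also find the exact rate of over-specified least squares for affinely independent keys. Finally, we show that normalizing the pooled query removes the penalty $N^r$.

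## 1 Introduction

Prefix tuning (Li & Liang, 2021) adapts a frozen attention head by adding learnable keys and values, which act as *prompt experts* in a mixture of experts (Le et al., 2024). To select among these experts cheaply, SMoPE (Le et al., 2025b) replaces the $N$ scores of each expert by their average. The main theorem of that paper, in its Appendix A, bounds the Voronoi loss of least squares by $\widetilde{\mathcal O}_P(n^{-1/2})$. The same bound is given without averaging, and the authors conclude that averaging has no statistical cost.

Three issues remain. First, equal upper bounds do not imply equal sample complexity. Second, the theorem assumes strong identifiability, which fails for prefix values because they do not depend on the input. Third, the computational gain from averaging is a factor $N$, while the constant in the theorem may depend on $N$ in any way.

> ***(Q)*** *How many samples does score aggregation cost, as a function of the sequence length?*

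An averaged query varies little between inputs. We show that the data therefore reveal a prompt only through the moments of its keys, and that each further moment is harder to observe. The cost of aggregation is set by the number of moments needed.

**Contributions.** **1.** For input-dependent experts, we remove the logarithm from the SMoPE bound and determine its dependence on $N$ (Theorem 3.2). **2.** We extend the bound to prefix experts and prove matching lower bounds for least squares (Theorem 3.3). **3.** We determine the optimal sample complexity jointly in $N$ and $\tau$, improving $\tau^{-4}$ to $\tau^{-2}$ even when the prompt length is unknown (Theorems 3.4 and 3.5).

## 2 Background and Related Work

### 2.1 Convergence Rates for Mixture of Experts

Voronoi losses are due to Manole & Ho (2022), and Nguyen et al. (2024) used them for least squares with softmax gates. For prefix tuning, Le et al. (2024; 2025a) proved slow worst-case rates for individual fitted prompts. They obtained polynomial rates after changing the gate or tying keys to values. Later work treats gated attention (Nguyen et al., 2026) and exact exponents for Gaussian experts (Zhang & Zhang, 2026). To our knowledge, none of these results determines the dependence on sequence length or the cost of aggregation.

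### 2.2 Moments and Secant Varieties

Moment comparison is a standard tool for finite mixtures (Heinrich & Kahn, 2018). Gassiat & van Handel (2014) and Doss et al. (2023) showed how two-sided comparisons remove logarithms, and our use of cellwise first moments follows the former. In weak-signal models, sample complexity is governed by the number of moments needed for local or global identification (Bandeira et al., 2023; see also Balanov et al., 2026). We establish this principle for an attention head, uniformly in $N$.

We use two results on the variety $\mathcal Y_r=\mathbb P^m\times\mathbb P^1$, embedded in bidegree $(r,1)$ with $r\ge1$. Put $D_r=2\binom{m+r}{r}$.

- **[BBC]** (Ballico, Bernardi & Catalisano, 2012, case $b=1$.) The affine cone over the $k$-th secant variety of $\mathcal Y_r$ has dimension $\min\{k(m+2),D_r\}$. The only exception is $(m,r,k)=(2,3,5)$, where the dimension is smaller.
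- **[MM]** (Massarenti & Mella, 2024, Theorem 1.5.) If the cone over the $(k+1)$-th secant variety has dimension $(k+1)(m+2)$, then a general point of the $k$-th has a unique decomposition into $k$ points. Their hypothesis of a non-degenerate Gauss map holds because $\mathcal Y_r$ is smooth and nonlinear.

## 3 Theoretical Analysis of Score Aggregation

**Notation.** Constants, including those in $\lesssim$ and $\asymp$, never depend on $N$, $n$, $\tau$ or the fitted measure. They may depend on everything else. For functions of the input, $\|\cdot\|$ is the $L^2$ norm.

**Problem Setting.** An input $X=(x_1,\dots,x_N)$, with $N\ge3$, has law $\mu_N$ and mean token $\tilde x$. As in Le et al. (2025b), we study the first row of one head. Its frozen part is described by
$$z=\frac1N\sum_{j=1}^Ne^{(Qx_1)^\top Kx_j},\qquad f=\frac1{Nz}\sum_{j=1}^Ne^{(Qx_1)^\top Kx_j}\,Vx_j .$$
We assume the following.

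- **(A1)** $Q,K\in\mathbb R^{m\times d}$ have rank $m$, where $2\le m<d$. Also $V\in\mathbb R^{p\times d}$ and $VK^\top\ne0$.
- **(A2)** $\mu_N$ has support $\mathcal X^N$, where $\mathcal X$ lies in the closed unit ball and contains the unit sphere. As $N\to\infty$, the empirical law of the tokens converges weakly, in probability, to a fixed law $\pi$ with support $\mathcal X$.
- **(A3)** Let $q_0=Q\int x\,d\pi$. For some $\lambda_N\in(0,1]$, each moment of $\zeta=(Q\tilde x-q_0)/\lambda_N$ is bounded in $N$. The pair $(x_1,\zeta)$ converges in law, and the support of the limit contains $\mathcal X\times O$ for a nonempty open set $O$.

For i.i.d. tokens with support $\mathcal X$, (A2) and (A3) hold with $\lambda_N=N^{-1/2}$, by Hoeffding's inequality and the central limit theorem.

The prompt is scored with a query $q=\lambda\xi$ of one of three types.

| Query | $\xi$ | $\lambda$ |
|---|---|---|
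| per-token (standard prefix tuning) | $Qx_1$ | $1$ |
| aggregated (SMoPE) | $\zeta$ | $\lambda_N$ |
| normalized (proposed here) | $\zeta/\sqrt{1+\lVert\zeta\rVert^2}$ | $1$ |

Subtracting $q_0$ from the aggregated query only reparametrizes the biases. For a mixing measure $G=\sum_iw_i\delta_{(\beta_i,\eta_i)}$, set
$$g_G=\frac{Nzf+U_G}{Nz+S_G},\qquad (S_G,U_G)=\sum_iw_ie^{\beta_i^\top q}\big(1,h(x_1,\eta_i)\big).$$
We observe $n$ i.i.d. pairs with $Y=g_{G^*}(X)+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\nu^2I_p)$ is independent of $X$ and $\nu>0$.

**Least Squares Estimation.** Let $\mathcal G_l$ consist of the measures with at most $l$ atoms, having $w_i\in[\underline w,\overline w]$ and $(\beta_i,\eta_i)\in\Omega$. Here $\underline w\ge0$ and $\Omega$ is compact. The truth $G^*$ has $k$ atoms in the interior of $\Omega$, with $2\underline w<w_j^*<\overline w$. For a fixed $k'\ge k$, the estimator $\widehat G_n$ minimizes the residual sum of squares $\mathrm{RSS}(G)$ over $\mathcal G_{k'}$.

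For long sequences the frozen output approaches $F(Qx_1)$, where
$$F(u)=\frac{\int Vx\,e^{u^\top Kx}d\pi}{\int e^{u^\top Kx}d\pi},\qquad \lim_{t\to\infty}F(tu)=\frac{VK^\top u}{\|K^\top u\|}\quad(u\neq0).\tag{1}$$
The limit holds because the tilted law concentrates at the unique maximizer of $u^\top Kx$ on $\mathcal X$. In particular, the analytic function $F$ is not constant.

### 3.1 Input-Dependent Experts

**Definition 3.1 (Independent Experts).** A $C^\infty$ expert function $h$ is *independent* if, for any distinct $\eta_1,\dots,\eta_l$, the functions $F(Qx)$ and $\partial_\eta^\gamma h(x,\eta_j)$, with $|\gamma|\le2$ and $j\le l$, are linearly independent on $\mathcal X$.

Compared with strong identifiability, this drops the products with monomials and adds the frozen head.

**Example.** Let $p=1$, let $\mathcal X$ be the ball, and let $h(x,\eta)=e^{-\|x-\eta\|^2}$. Any linear relation extends to $\mathbb R^d$ by analyticity. The coefficient of $F$ vanishes by (1), and the others vanish by independence of the functions $x^\gamma e^{2\eta_j^\top x}$.

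**Voronoi Loss.** Assign each fitted atom to the cell $\mathcal V_j$ of a nearest $\eta_j^*$. With $\omega=(\lambda\beta,\eta)$, define
$$\mathcal D_\lambda(G,G^*)=\sum_{j=1}^k\Big\{\Big|\sum_{i\in\mathcal V_j}w_i-w_j^*\Big|+\Big\|\sum_{i\in\mathcal V_j}w_i(\omega_i-\omega_j^*)\Big\|+\sum_{i\in\mathcal V_j}w_i\|\omega_i-\omega_j^*\|^2\Big\}.$$
Up to constants, the loss $\mathcal D$ of Le et al. (2025b) is this expression with $\lambda=1$, cells formed from $(\beta,\eta)$, and the middle term kept only for singleton cells.

**Theorem 3.2.** *Let $h$ be independent and the $\eta_j^*$ distinct. For the aggregated or normalized query, and all $N\ge3$ and $n\ge1$,*
$$\mathbb E\,\mathcal D_\lambda(\widehat G_n,G^*)\lesssim\frac N{\sqrt n},\qquad \mathbb E\,\mathcal D(\widehat G_n,G^*)\lesssim\frac N{\lambda^2\sqrt n}.$$
*If $k'>k$, the second bound is sharp in the following sense. Some $G\in\mathcal G_{k'}$ has $\mathcal D(G,G^*)\gtrsim\min\{1,N\lambda^{-2}n^{-1/2}\}$, while the sample laws under $G$ and $G^*$ are within total variation $1/4$.*

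The terms of $\mathcal D_\lambda$ that measure the error in $\eta$ carry no factor $\lambda$. Thus, for these experts, the concentration of the query affects only the rate for the keys.

### 3.2 Prefix Experts

From now on $h(x,\eta)=\eta\in\mathbb R^p$, as in prefix tuning. The true keys $\beta_j^*$ are distinct, and the query is any of the three types.

**Voronoi Loss.** Atoms sharing a key act only through their total weight and average value. We therefore form cells by nearest true key and use
$$\mathcal D'(G,G^*)=\sum_{j=1}^k\Big\{\Big|\sum_{i\in\mathcal V_j}w_i-w_j^*\Big|+\Big\|\sum_{i\in\mathcal V_j}w_i(\beta_i-\beta_j^*,\eta_i-\eta_j^*)\Big\|+\sum_{i\in\mathcal V_j}w_i\|\beta_i-\beta_j^*\|^2\Big\}.$$
Call $G^*$ *simplicial* if $k\ge2$, its keys are affinely independent, and its values are distinct. Almost every prompt with $2\le k\le m+1$ is simplicial. This range includes the SMoPE configuration $k=25$, $m=64$.

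**Theorem 3.3.** *For all $N\ge3$ and $n\ge1$,*
$$\mathbb E\,\mathcal D'(\widehat G_n,G^*)\lesssim\frac N{\lambda^s\sqrt n}$$
*holds (a) with $s=2k$ for every $G^*$, and (b) with $s=\min\{2+k'-k,\,4\}$ for simplicial $G^*$. For $n\ge CN^2\lambda^{-2s}$, the reverse inequality holds in case (b). It also holds in case (a) when the keys are collinear and $k'\ge2k$.*

### 3.3 Optimal Sample Complexity

Define the moments $M_\alpha(G)=\sum_iw_i\beta_i^\alpha(1,\eta_i)$, and let $M_{\le s}$ collect those with $|\alpha|\le s$.

- The *local order* $r$ is the least $s$ such that $M_{\le s}$, as a function of the parameters of $k$ atoms, has injective Jacobian at $G^*$.
- The *global order* $r_0$ is the least $s$ such that $M_{\le s}$ determines $G^*$ within $\mathcal G_k$.
- $G^*$ is *regular* if $M_{\le r-1}$ is constant along a smooth curve of $k$-atom parameters leaving $G^*$ with nonzero velocity.

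Let $\rho$ be the largest Euclidean error in $(w_j,\beta_j,\eta_j)$ under the best matching of atoms, with $\rho=\infty$ if the numbers of atoms differ. Fix a sufficiently small closed $\rho$-ball $\mathcal U$ around $G^*$, independent of $N$. Let $n_N(\tau)$ be the least $n$ for which some estimator achieves $\rho\le\tau$ with probability at least $0.9$ under every $G\in\mathcal U$.

**Theorem 3.4.** *We have $1\le r,r_0\le2k-1$. There is $\tau_0>0$ such that the following hold for all $N\ge3$ and $\tau\le\tau_0$.*

*(a) If $G^*$ is regular or $\tau\le\lambda^r$, then*
$$n_N(\tau)\asymp N^2\lambda^{-2r}\tau^{-2}.$$
*The upper bound needs neither condition.*

*(b) Let $\widetilde G_n$ minimize $\mathrm{RSS}(G)+\kappa\cdot\#\{\text{atoms of }G\}$ over $\mathcal G_{k'}$, where $\kappa$ is a large constant independent of $G^*$. Then $\rho(\widetilde G_n,G^*)\le\tau$ with probability at least $0.9$ whenever*
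$$n\ge CN^2\big(\lambda^{-2r_0}+\lambda^{-2r}\tau^{-2}\big).$$
*Conversely, distinguishing $G^*$ from some fixed other member of $\mathcal G_k$ requires $n\gtrsim N^2\lambda^{-2r_0}$.*

**Theorem 3.5.** *(a) A simplicial $G^*$ is regular and has $r=r_0=2$.*

*(b) Let $p=1$. Lebesgue-almost every $G^*$ is regular and has*
$$r=r^*(k):=\min\Big\{s:\ 2\binom{m+s}{s}\ge k(m+2)\Big\},$$
*with the single exception that $r^*(5)=4$ when $m=2$. Moreover $r_0\in\{r,r+1\}$, and $r_0=r$ whenever $r^*(k+1)=r^*(k)$.*

*(c) If the keys are collinear and the values are equal, then $r=2k-1$.*

The proofs are in the supplement.

**Comparison with and without Aggregation.** For i.i.d. tokens and a simplicial prompt, the exact orders are as follows. The first three rows hold for $n$ in the range of Theorem 3.3.

| | per-token or normalized | aggregated |
|---|---|---|
| least squares risk, $k'=k$ | $N/\sqrt n$ | $N^2/\sqrt n$ |
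| least squares risk, $k'=k+1$ | $N/\sqrt n$ | $N^{5/2}/\sqrt n$ |
| least squares risk, $k'\ge k+2$ | $N/\sqrt n$ | $N^3/\sqrt n$ |
| optimal sample size | $N^2\tau^{-2}$ | $N^4\tau^{-2}$ |

*(i) Cost of aggregation.* Saving a factor $N$ in prompt scores costs a factor $N^2$ in samples. For generic scalar prompts the cost is $N^{r^*(k)}$, and $r^*(k)$ grows like $k^{1/m}$ for fixed $m$.

*(ii) A remedy.* The normalized query still uses one score per expert, yet has the per-token rates. It requires only $q_0$ and $\lambda_N$, which are properties of the unlabeled inputs.

*(iii) Prediction.* The squared prediction error is $\mathcal O(1/n)$ for all three queries, uniformly in $N$ (Lemmas A.2 and B.1). The penalty concerns recovery of the prompt, so it is compatible with the accuracies reported for SMoPE.

## 4 Discussion and Conclusion

Score aggregation preserves the exponent of $n$ but multiplies the sample complexity of prefix estimation by $\lambda_N^{-2r}$. Tracking $N$ requires a family of input laws, so our hypotheses differ from the fixed-$N$ hypotheses of Le et al. (2025b), and our input-dependent experts read only the current token. As in their theorem, the gate is dense and each model is well specified. For strongly correlated tokens the pooled query may concentrate less, which would reduce the penalty. Top-$K$ selection and the dependence of the constants on dimension are not treated here.

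---

# Supplement to "The Price of Pooling"

**Roadmap.** Appendix A proves two lemmas that are uniform in $N$, and then Theorem 3.2. Appendix B compares regression distance with moments and proves Theorems 3.3–3.5.

## A Uniform Bounds in the Sequence Length

For $G,G'\in\mathcal G_{k'}$, write $\Delta=(\Delta_0,\Delta_1)=(S_G-S_{G'},U_G-U_{G'})$, viewed as a function of $(\xi,x_1)$. Then
$$N(g_G-g_{G'})=\frac{\Delta_1-g_{G'}\Delta_0}{z+S_G/N}.\tag{2}$$
The denominator lies between two positive constants, and $q$ and $g_G$ are uniformly bounded. The Kullback–Leibler divergence between the two sample laws is
$$n\|g_G-g_{G'}\|^2/(2\nu^2).\tag{3}$$

An *exponential polynomial* is a finite sum of polynomials times $e^{b^\top\xi}$ with real $b$. Let $\mathcal E$ be the span of all $\partial^\gamma_\eta h(\cdot,\eta)$ with $|\gamma|\le2$. For both types of expert, $F(Q\,\cdot)\notin\mathcal E$. For prefix experts this holds because $F$ is analytic and nonconstant, and $Q$ maps the sphere onto a solid ellipsoid. The per-token query is considered only with prefix experts.

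**Lemma A.1.** *Let continuous functions $\Phi^l=(\Phi^l_0(\xi),\Phi^l_1(\xi,x))$ converge locally uniformly on $\mathbb R^m\times\mathcal X$ to $\Phi\not\equiv0$. Suppose that $\Phi$ is an exponential polynomial in $\xi$ and that $\Phi_1(\xi,\cdot)\in\mathcal E$ for every $\xi$. Then, for any $N_l\ge3$ and $G_l'\in\mathcal G_{k'}$,*
$$\liminf_l\|\Phi_1^l(\xi,x_1)-g_{G_l'}\Phi_0^l(\xi)\|_{L^2(\mu_{N_l})}>0.$$

*Proof.* Suppose the norm tends to zero along a subsequence. We may assume that $G'_l\to G'$, and that $N_l$ is constant or tends to infinity. We show that $\Phi\equiv0$.

*Case 1: $N_l$ is constant.* By continuity, $\Phi_1=g_{G'}\Phi_0$ on $\mathcal X^N$. Consider $X=(x,y,-y,x,\dots,x)$ with unit vectors $x,y$. Its query does not depend on $y$, and is a homeomorphic function of $Qx$.

If $\Phi_0\not\equiv0$, choose $x$ with $\Phi_0(\xi)\ne0$ and $Va\ne0$, where $a=K^\top Qx$. Then $g_{G'}(X)=\phi$ does not depend on $y$. Since
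$$\sum_je^{a^\top x_j}(Vx_j-\phi)=\phi S_{G'}-U_{G'},$$
the function $Vy\sinh(a^\top y)-\phi\cosh(a^\top y)$ is constant on the sphere. Average over $y=ta/\|a\|\pm\sqrt{1-t^2}\,e$, where $e\perp a$ is a unit vector. This gives a nontrivial linear relation on $[-1,1]$ among $t\sinh(\|a\|t)$, $\cosh(\|a\|t)$ and $1$, which is impossible.

Hence $\Phi_0\equiv0$ and $\Phi_1(\xi,x_1)=0$ on $\mathcal X^N$. For the two pooled queries, $\xi$ covers an open set while $x_1$ is held fixed. For the per-token query, $\Phi_1$ depends only on $\xi$. In both cases $\Phi_1\equiv0$.

*Case 2: $N_l\to\infty$.* We have $g_{G'_l}-f=\mathcal O(1/N_l)$. By (A2) and equicontinuity of the integrands in (1), $f-F(Qx_1)\to0$ in probability. Fatou's lemma for convergence in law gives $\Phi_1(\xi,x)=F(Qx)\Phi_0(\xi)$ on the support of the limit law of $(x_1,\xi)$.

For the pooled queries, this support contains the product of $\mathcal X$ with an open set. Since $F(Q\,\cdot)\notin\mathcal E$, the function $\Phi_0$ vanishes on that open set, and so does $\Phi_1$. Thus $\Phi\equiv0$.

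For the per-token query, analyticity gives $\Phi_1=F\Phi_0$ on $\mathbb R^m$. Suppose $\Phi_0\not\equiv0$, and take a row $c^\top$ of $V$ with $Kc\ne0$. The corresponding coordinate of $F$ is a ratio of nonzero exponential polynomials. On some open set of directions $u$, each has a single dominant frequency and a nonvanishing leading form. There the ratio at $tu$ is asymptotic to $t^je^{tb^\top u}R(u)$ with $R$ rational.

By (1), $R(u)=(Kc)^\top u/\|K^\top u\|$ on an open set. So $\|K^\top u\|^2$ is the square of a rational function, hence of a linear form. This contradicts $\operatorname{rank}K\ge2$. ∎

**Lemma A.2.** *Fix the true measure $G'$. Suppose that for every $N$ and $G\in\mathcal G_{k'}$ there is $\delta\ge0$ with*
$$\Delta=\delta\sum_{|\alpha|\le L}\xi^\alpha\psi_\alpha(q,x_1),\qquad N\|g_G-g_{G'}\|\ge c\,\delta,\tag{4}$$
*where $L$ is fixed and each derivative of $\psi_\alpha$ is bounded on compact sets, uniformly in $N$ and $G$. Then $N\|g_G-g_{G'}\|\asymp\delta$. There are random variables $A_n,B_n$ with $\mathbb EA_n^2+\mathbb EB_n^2\lesssim1/n$ such that, on $\{B_n\le1/2\}$,*
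$$\mathrm{RSS}(G)-\mathrm{RSS}(G')\ge\tfrac n4\|g_G-g_{G'}\|^2-4nA_n^2\quad\text{for all }G.\tag{5}$$
*Least squares over any compact subclass containing $G'$ satisfies $\mathbb E\|g_{\widehat G}-g_{G'}\|^2\lesssim1/n$. The constants depend on $G'$ only through those in (4).*

*Proof.* The upper bound on the norm follows from (2) and the moment bounds on $\xi$.

The vector $T=(z,q,x_1,g_{G'})$ lies in a fixed compact set on which $z>0$. By (2) and (4), whenever $g_G\ne g_{G'}$,
$$u_G:=\frac{g_G-g_{G'}}{\|g_G-g_{G'}\|}=\sum_{|\alpha|\le L}\xi^\alpha\Psi_{G,\alpha}(T),$$
and every derivative of $\Psi_{G,\alpha}$ is uniformly bounded near that set. Multiply by a fixed smooth cutoff and expand in a Fourier series on a cube. This gives $u_G=\sum_lc_l(G)\phi_l$, where the $\phi_l$ do not depend on $G$ and
$$|c_l(G)|\le a_l,\qquad \sum_la_l\le C,\qquad \|\phi_l(X)\|\le(1+\|\xi\|)^L\ \text{ pointwise}.$$

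Let $P_n$ denote the sample average. Put
$$A_n=\sup_G|P_n\,\varepsilon^\top u_G|,\qquad B_n=\sup_G|P_n\,u_G^\top u_G-1|.$$
Then $A_n\le\sum_la_l|P_n\varepsilon^\top\phi_l|$ and $B_n\le\sum_{l,l'}a_la_{l'}|(P_n-\mathbb E)\phi_l^\top\phi_{l'}|$. Each average is centered with variance at most $C/n$, so Minkowski's inequality gives the moment bounds.

With $e=\|g_G-g_{G'}\|$, the left side of (5) is at least $n(1-B_n)e^2-2nA_ne$. This proves (5). For least squares, $e^2\le16A_n^2$ when $B_n\le1/2$. The complementary event has probability $\mathcal O(1/n)$, and $e$ is bounded. ∎

### A.1 Proof of Theorem 3.2

We verify (4) with $G'=G^*$ and $\delta=\mathcal D_\lambda(G,G^*)$.

**Step 1 — Taylor expansion.** Let $H(b,\eta)=e^{b^\top\xi}(1,h(x_1,\eta))$, so that $\Delta=\sum_iw_iH(\omega_i)-\sum_jw_j^*H(\omega_j^*)$. In each cell, expand to first order around $\omega_j^*$ with integral remainder. The coefficients have total size $\mathcal O(\delta)$. At $b=\lambda\beta$, each derivative of $H$ of order at most two is $\xi^\alpha e^{\beta^\top q}$ times a smooth function of $(x_1,\eta)$. This is the first part of (4), with $L=2$.

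**Step 2 — A nonzero limit.** Suppose $N\|g_G-g_{G^*}\|/\delta\to0$ along a sequence of pairs $(N,G)$. Pass to a subsequence on which the cells are fixed and $\lambda$ and all the $\omega_i$ converge. The limits of the $\omega_j^*$ are distinct because the $\eta_j^*$ are.

Call $i\in\mathcal V_j$ *near* if $\omega_i-\omega_j^*\to0$, and *far* otherwise. A far atom has $w_i=\mathcal O(\delta)$, and its limit differs from that of every true atom. Divide by $\delta$ the following quantities: the far weights and, in each cell, the mass discrepancy and the first and second moments about $\omega_j^*$ of the near atoms. These ratios are bounded, so we may assume they converge. They cannot all tend to zero, by the definition of $\delta$.

Therefore $\Delta/\delta$ converges locally uniformly to a nontrivial combination $\Phi$ of derivatives of $H$, of order at most two, at distinct points. Far atoms with a common limit cannot cancel, since their weights are nonnegative. The functions $\xi^\alpha e^{b^\top\xi}\partial^\gamma h(x,\eta)$ are linearly independent by Definition 3.1, so $\Phi\not\equiv0$. By (2), this contradicts Lemma A.1.

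**Step 3 — Conclusion.** Lemma A.2 gives the first bound. The cells of $\mathcal D$ and $\mathcal D_1$ agree near the true atoms, and any atom elsewhere has weight $\mathcal O(\mathcal D_1)$. Hence $\mathcal D\lesssim\mathcal D_1\le\lambda^{-2}\mathcal D_\lambda$, which gives the second bound. By Taylor expansion, the comparison also holds for the uncentered weights $w_ie^{-\beta_i^\top q_0}$.

For sharpness, split the first true atom into two halves with keys $\beta_1^*\pm\sqrt t\,u$, where $\|u\|=1$. Then $\mathcal D\asymp t$ and $\mathcal D_\lambda=w_1^*\lambda^2t$. Take $t=c\min\{1,N\lambda^{-2}n^{-1/2}\}$ with $c$ small, and apply Lemma A.2, (3) and Pinsker's inequality. ∎

## B Proofs for Prefix Experts

**Lemma B.1.** *Condition (4) holds, uniformly over $G,G'\in\mathcal G_{k'}$ and $N\ge3$, with $\delta$ equal to the right side of*
$$N\|g_G-g_{G'}\|\asymp\max_{|\alpha|\le2k'}\lambda^{|\alpha|}\|M_\alpha(G)-M_\alpha(G')\|.\tag{6}$$

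*Proof.* Let $L=2k'$ and $m_\alpha=M_\alpha(G)-M_\alpha(G')$. List the keys of both measures as $\beta_1,\dots,\beta_L$, repeating some if necessary.

For $|\alpha|>L$, write $\beta^\alpha=\beta^{\alpha'}\prod_{l\le L}\beta^{(a_l)}$. The polynomial $\beta^{\alpha'}\prod_l(\beta^{(a_l)}-\beta_l^{(a_l)})$ vanishes at every key. So $m_\alpha$ is a bounded combination of lower-order moment differences. By induction, for a constant $A\ge1$ and all $\alpha$,
$$\lambda^{\min(|\alpha|,L)}\|m_\alpha\|\le A^{|\alpha|}\delta.\tag{7}$$

We have $\Delta=\sum_\alpha\lambda^{|\alpha|}m_\alpha\xi^\alpha/\alpha!$. In each term with $|\alpha|>L$, keep $L$ factors of $\xi$ and convert the others into factors of $q=\lambda\xi$. By (7), the resulting $\psi_\alpha$ are entire functions of $q$ that are uniformly bounded on complex compact sets. This proves the first part of (4).

Suppose the second part fails along a sequence. By (7), a subsequence of $\Delta/\delta$ converges locally uniformly in $\xi$, with all derivatives, to some $\Phi$. By the definition of $\delta$, some Taylor coefficient of $\Phi$ is nonzero. We may assume $\lambda\beta_l\to b_l$ for each $l$. For every coordinate $a$, the operator $\prod_l(\partial_a-\lambda\beta_l^{(a)})$ annihilates $\Delta$. Hence $\prod_l(\partial_a-b_l^{(a)})$ annihilates $\Phi$, and $\Phi$ is an exponential polynomial. This contradicts Lemma A.1. Finally, (6) follows from Lemma A.2. ∎

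Write $e_s(G)=\|M_{\le s}(G)-M_{\le s}(G^*)\|$. Lemmas A.2 and B.1 show that, for $s\le2k'$ and uniformly over true measures $G'\in\mathcal G_{k'}$,
$$\mathbb E_{G'}\|M_{\le s}(\widehat G_n)-M_{\le s}(G')\|\lesssim N\lambda^{-s}n^{-1/2}.\tag{8}$$
The same holds for least squares over any compact subclass containing $G'$.

### B.1 Proof of Theorem 3.3

By (8), the upper bounds follow from $\mathcal D'\lesssim e_s$. Since $\mathcal D'$ is bounded, we may assume that $e_s$ is small. Let $d(\beta)=\min_j\|\beta-\beta_j^*\|$ and $\Sigma=\int d^2\,dG$.

**Step 1 — Reduction to $\Sigma$.** Choose polynomials $\ell_j$ of degree at most $a$ with $\ell_j(\beta_i^*)=\mathbf 1_{i=j}$. One can take $a=k-1$ in general and $a=1$ in the simplicial case. Sums of $\ell_j^2$ times affine functions realize arbitrary values and gradients at the true keys.

Let $\varphi$ be the indicator of the $j$-th key cell, possibly multiplied by a coordinate of $\beta-\beta_j^*$. Its interpolant $P$ of this form has degree at most $2a+1$, and $|P-\varphi|\lesssim d^2$ on bounded sets. Integrating $\varphi\cdot(1,\eta)$ against $G-G^*$ gives
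$$\mathcal D'\lesssim e_{2a+1}+\Sigma.\tag{9}$$
Since $d^2\lesssim\prod_j\|\beta-\beta_j^*\|^2$, we have $\Sigma\lesssim e_{2k}$. This proves (a).

**Step 2 — Simplicial prompts.** Let $\ell_j$ be the barycentric coordinates of the orthogonal projection of $\beta$ onto the affine hull of the true keys. Let $\beta^\perp$ be the residual. Choose a linear function $v$ of $\eta$ whose true values $v_j^*$ are distinct. For $j\ne l$, put $a_{jl}=\ell_j\ell_l$ and $b_j=\ell_j(v-v_j^*)$. These functions and $\beta^\perp$ vanish at all true atoms.

At every $\beta$, some $\ell_j$ is at least $1/k$, and $\beta-\beta_j^*=\beta^\perp+\sum_{l\ne j}\ell_l(\beta_l^*-\beta_j^*)$. Also $(v_j^*-v_l^*)a_{jl}=\ell_jb_l-\ell_lb_j$. In the Hilbert space $L^2(G)$, these identities give
$$\Sigma\lesssim\|\beta^\perp\|_G^2+\sum_{j\ne l}\|a_{jl}\|_G^2,\qquad \|a_{jl}\|_G\lesssim\|b_j\|_G+\|b_l\|_G.\tag{10}$$
The first inequality gives $\Sigma\lesssim e_4$. With (9), this settles $k'\ge k+2$.

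The space $L^2(G)$ has dimension at most $k'$. The Gram matrix of the $\ell_j$ is $\operatorname{diag}(w_j^*)+\mathcal O(e_2)$, so they form a well-conditioned basis of a $k$-dimensional subspace $\mathcal L$. Inner products with the $\ell_i$ are linear in the moments. It follows that the projections of $b_j$ and $\beta^\perp$ onto $\mathcal L$ are $\mathcal O(e_2)$, and that of $a_{jl}$ is $\mathcal O(e_3)$.

*If $k'=k+1$,* then $\dim\mathcal L^\perp\le1$, so the components of $a_{jl}$ and $b_i$ in $\mathcal L^\perp$ are parallel. Since $\langle a_{jl},b_i\rangle_G=\mathcal O(e_3)$, we get $\|a_{jl}\|_G\|b_i\|_G\lesssim e_3$ for every $i$. By (10), $\|a_{jl}\|_G^2\lesssim e_3$. Also $\|\beta^\perp\|_G^2\lesssim e_2$. Thus $\Sigma\lesssim e_3$, and (9) applies.

*If $k'=k$,* then $\mathcal L^\perp=0$, and (10) gives $\Sigma^{1/2}\lesssim e_2$. Each $\ell_j$ differs from the indicator of its cell by $\mathcal O(d)$. By Cauchy–Schwarz, $\mathcal D'\lesssim e_1+\Sigma^{1/2}\lesssim e_2$.

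**Step 3 — Moment-matching alternatives.** Take $c$ true atoms whose keys lie on a line, with $c=2$ in case (b) and $c=k$ in case (a). Let $u=u(\beta)$ be an affine function that is a coordinate on this line, with values $u_1,\dots,u_c$ at these keys. For small $t>0$, define a monic polynomial of degree $s$ by
$$P_t(u)=\begin{cases}(u-u_1-t)(u-u_2),&\text{in case (b) with }s=2,\\ \big((u-u_1)^2-t\big)(u-u_2),&\text{in case (b) with }s=3,\\ \prod_{j\le c}\big((u-u_j)^2-t\big),&\text{otherwise, where }s=2c.\end{cases}$$
In every case $P_t(u_j)=\mathcal O(t)$ and $|\sum_{j\le c}w_j^*P_t(u_j)|\asymp t$.

Let $y_i$ be the roots of $P_t$ and $L_i$ their Lagrange basis. Form $G_t$ by replacing the $c$ atoms with $s$ atoms whose keys are at the points $y_i$ of the line, and with
$$w_i(1,\eta_i)=\sum_{j\le c}L_i(u_j)\,w_j^*(1,\eta_j^*).$$
We have $L_i(u)=P_t(u)/((u-y_i)P_t'(y_i))$ and $|P'_t(y_i)|\gtrsim\sqrt t$. So $L_i(u_j)\to0$ as $t\to0$ unless $y_i\to u_j$. In that case the limit is $1$ for a linear factor and $1/2$ for a quadratic one. Hence $G_t\in\mathcal G_{k'}$ for small $t$.

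Dividing the restriction of $\beta^\alpha$ to the line by $P_t$ shows that $M_\alpha(G_t)-M_\alpha(G^*)$ vanishes for $|\alpha|<s$ and is $\mathcal O(t)$ otherwise. For $J(G)=\int u^s\,dG$, it gives $J(G_t)-J(G^*)=-\sum_{j\le c}w_j^*P_t(u_j)$. By (6),
$$N\|g_{G_t}-g_{G^*}\|\lesssim\lambda^st,\qquad |J(G_t)-J(G^*)|\asymp t.\tag{11}$$

**Step 4 — Change of measure.** Let $\gamma_n=N\lambda^{-s}n^{-1/2}$ and $t=C_1\gamma_n$, with $C_1$ large. This $t$ is admissible when $n\ge CN^2\lambda^{-2s}$. By (8), (11) and Markov's inequality, the event
$$\mathcal A=\{|J(\widehat G_n)-J(G^*)|\ge\gamma_n\}$$
has probability at least $1/2$ under $G_t$.

By (3) and (11), the divergence between the two sample laws is at most a constant $C_2$. Data processing gives $\frac12\log(1/\mathbb P_{G^*}(\mathcal A))\le C_2+\log2$, so $\mathbb P_{G^*}(\mathcal A)\gtrsim1$. Finally, Taylor expansion in each cell gives $|J(G)-J(G^*)|\lesssim\mathcal D'(G,G^*)$. Thus $\mathbb E\,\mathcal D'(\widehat G_n,G^*)\gtrsim\gamma_n$. ∎

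### B.2 Proof of Theorem 3.4

The moment $M_0$ does not depend on the keys, so $r,r_0\ge1$. Polynomials of degree at most $2k-1$ realize arbitrary values and gradients at $k$ distinct keys, so $r\le2k-1$. They also realize arbitrary values at $2k$ points, so $r_0\le2k-1$.

*Local part (a).* Injectivity of the Jacobian gives, for small $\mathcal U$,
$$\rho(G,G')\lesssim\|M_{\le r}(G)-M_{\le r}(G')\|\qquad(G,G'\in\mathcal U).\tag{12}$$
Apply (8) to least squares over $\mathcal U$. Markov's inequality then gives the upper bound.

For the lower bound, choose $G\in\mathcal U$ with $\rho(G,G^*)=3\tau$. In the regular case, take it on the curve along which $M_{\le r-1}$ is constant. Otherwise take it on a line in the kernel of the Jacobian of $M_{\le r-1}$, so that $e_{r-1}(G)\lesssim\tau^2\le\lambda^r\tau$. In both cases (6) gives $N\|g_G-g_{G^*}\|\lesssim\lambda^r\tau$.

An estimator that succeeds under both measures forces total variation at least $0.8$ between the sample laws. By (3) and Pinsker's inequality, $n\gtrsim N^2\lambda^{-2r}\tau^{-2}$.

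*Global part (b).* For large $\kappa$ and $n$, the event $\{B_n\le1/2,\ 4nA_n^2<\kappa\}$ has probability at least $0.9$. Suppose it occurs, and let $\widetilde G_n$ have $l$ atoms. By (5),
$$\tfrac n4\|g_{\widetilde G_n}-g_{G^*}\|^2+\kappa l<\kappa(k+1).$$
Thus $l\le k$, and (6) gives $e_s(\widetilde G_n)\lesssim N\lambda^{-s}n^{-1/2}$ for $s\in\{r,r_0\}$. By compactness of $\mathcal G_k$ and the definition of $r_0$, we have $\widetilde G_n\in\mathcal U$ once $e_{r_0}(\widetilde G_n)$ is below a fixed constant. Now apply (12).

Conversely, minimality of $r_0$ provides $G\ne G^*$ in $\mathcal G_k$ with $e_{r_0-1}(G)=0$. By (3) and (6), its divergence from $G^*$ is $\mathcal O(n\lambda^{2r_0}/N^2)$. ∎

### B.3 Proof of Theorem 3.5

*(a)* Step 2 of Appendix B.1 gives $\mathcal D'\lesssim e_2$ on $\mathcal G_k$. On $\mathcal G_k$, the loss $\mathcal D'$ vanishes only at $G^*$, and $\mathcal D'\gtrsim\rho$ nearby. Hence $r,r_0\le2$. The curve $G_t$ of Step 3 with $s=2$ is smooth at $t=0$, has nonzero velocity, and preserves $M_{\le1}$. So $r=r_0=2$ and $G^*$ is regular.

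*(b)* Over $\mathbb C$, the map $M_{\le s}$ parametrizes a dense subset of the cone over the $k$-th secant variety of $\mathcal Y_s$. Outside a proper algebraic set, its Jacobian has constant rank equal to the dimension of that cone. The real points of such a set are Lebesgue-null. Thus [BBC] gives $r=r^*(k)$.

The constant rank theorem applied to $M_{\le r-1}$ gives regularity, and hence $r_0\ge r$. If $r^*(k+1)=r$, then [MM] gives $r_0\le r$.

It remains to show $r_0\le r+1$, for which we use Terracini's tangent space argument. Let $\mathcal P_s$ be the space of polynomials $P_0(\beta)+\eta P_1(\beta)$ with $\deg P_0,\deg P_1\le s$. Injectivity of the Jacobian means that $\mathcal P_r$ realizes arbitrary values and gradients at the true atoms.

For generic $G^*$, the point $M_{\le r+1}(G^*)$ is a smooth point of the cone, and its tangent space is the image of the Jacobian at $G^*$. Suppose $G\in\mathcal G_k$ has the same moments up to degree $r+1$, and let $(\beta',\eta')$ be an atom of $G$. Varying the weight of this atom gives a curve in the cone, whose velocity lies in that tangent space. So, on $\mathcal P_{r+1}$, evaluation at $(\beta',\eta')$ is a combination of values and gradients at the true atoms.

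If $\beta'$ is not a true key, choose an affine function $\ell(\beta)$ that vanishes at $\beta'$ and at no true key. Choose $P\in\mathcal P_r$ with the same values and gradients as $1/\ell$ at the true atoms. Then $1-\ell P\in\mathcal P_{r+1}$ has zero values and gradients there, but equals $1$ at $(\beta',\eta')$. This is a contradiction.

Hence all keys of $G$ are true keys. Since the pairs $(P_0(\beta_j^*),P_1(\beta_j^*))$ can be prescribed freely, the weights and values also agree, and $G=G^*$.

*(c)* Vary the $k$ weights and the $k$ key positions along the line, holding the common value fixed. Then $M_{\le s}$ stays in a linear space of dimension at most $s+1$. Injectivity requires $s+1\ge2k$, so $r\ge2k-1$. Theorem 3.4 gives the reverse inequality. ∎
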